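# Two, Three, Many: The Number of Classes Decides Which Tests Find the Markov Blanket of a Graph Network

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Markov-blanket explainers for deep graph networks (DGNs) mask features at random, discretize the prediction, and discard every feature that is marginally independent of the result. This step is justified by assuming a perfect map. We ask what the network itself guarantees: on how many other features must an independence test condition before it sees every feature the prediction depends on? For networks with affine logits on $n$ features, and the thresholded confidence score recorded by HENCE-X, the worst-case answer is zero for two classes, exactly one for three, and $n^{\Omega(1)}$ for four or more. If the explainer records only whether the label survives, the jump occurs at five classes. If it records the label itself, there is no jump. The upper bounds need no faithfulness assumption and extend to nonlinear message passing with a linear readout. The lower bounds give exact independence, for all masking probabilities at once, on an open set of weights. As a by-product, we construct two distinct intersections of two halfspaces whose Fourier coefficients agree up to degree $n^{\Omega(1)}$.

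## 1 INTRODUCTION

Deep graph networks (DGNs) combine many node features into one decision, and a user often wants to know which features that decision depends on. PGM-Explainer [17] and HENCE-X [11] answer with a Markov blanket of the prediction under random masking. The table behind a conditional independence test grows exponentially with its conditioning set, so both methods begin with marginal tests. HENCE-X calls the surviving features the *blanket basket* and never reconsiders the others.

This step can fail on a linear model. Suppose a scholar is assigned to Databases (DB), Artificial Intelligence (AI) or Information Retrieval (IR) from three keywords: "*learning*" ($x_0$), "*SQL*" ($x_1$) and "*transaction*" ($x_2$). Let the logits of AI and IR exceed that of DB by

$$z_1=T(2x_0-2x_1-1),\qquad z_2=T(1-2x_0-2x_2),\tag{1}$$

with $T\ge6$. When "*learning*" is present, the DB score is above $0.99$ if "*SQL*" is present and below $0.01$ otherwise. When it is absent, "*transaction*" takes over that role. If each word is masked with probability $p$, the score is high with probability $1-p$ in both cases. Hence "*learning*" is discarded for every $p$, although at $p=1/2$ it is as influential as either other word.

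Conditioning on one more word repairs this example. Is one word always enough? Existing relaxations of faithfulness [10, 12] assume a bound on the required number of conditioning variables. We derive that number from the model, with the outcome in Table 1.

| Recorded prediction | $C=2$ | $C=3$ | $C=4$ | $C\ge5$ |
|---|---|---|---|---|
| Thresholded score (HENCE-X) | 0 | 1 | $n^{\Omega(1)}$ | $n^{\Omega(1)}$ |
| Whether the label is retained | 0 | 1 | 1 | $n^{\Omega(1)}$ |
| The label itself | 0 | 0 | 0 | 0 |

**Table 1: Worst-case number of conditioning features needed for a DGN with affine logits, $n$ features and $C$ classes.**

The lower bounds face three obstacles. First, a complicated prediction need not hide a feature: with three classes it can have threshold degree $\Omega(n)$ [16], yet one conditioning feature suffices. Second, linear programming duality supplies cancellations only under specially chosen distributions, while our masks are independent and identically distributed. Third, with four classes the polyhedral decision regions hide nothing from tests with one conditioning feature, so the construction must use the curvature of the softmax.

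We overcome these obstacles with two tools. One is a quantitative form of the algebraic independence of three logarithms. The other realizes any pair of rational moment-matching measures exactly by the solutions of a single linear equation on the Boolean cube.

## 2 BACKGROUND AND DEFINITIONS

### 2.1 Masking a Deep Graph Network

Fix a DGN, a graph and a target. A mask $x\in\{0,1\}^n$ keeps feature $i$ if $x_i=1$ and zeroes it otherwise. The random mask $X$ has independent coordinates with $\Pr(X_i=0)=p\in(0,1)$.

The logits are $\ell_0(x),\dots,\ell_{C-1}(x)$, and class $0$ is predicted on the unmasked input $\mathbf 1$. The *margins* and the *score* are

$$z_c=\ell_c-\ell_0,\qquad \phi=\Big(1+\sum_{c\ge1}e^{z_c}\Big)^{-1}.$$

**Definition 2.1 (Prediction variable).** We consider three rules for the prediction variable $\Phi=\Phi(X)$.

- *Score rule* [11]. Fix $\sigma\in(0,1/3]$. Set $\Phi=\mathit{min}$ if $\phi\le\min\phi+\sigma$. Failing that, set $\Phi=\mathit{max}$ if $\phi\ge\max\phi-\sigma$. Otherwise set $\Phi=\mathit{othw}$.
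- *Retention rule.* Set $\Phi=1$ if all $z_c\le0$, and $\Phi=0$ otherwise.
- *Label rule.* Set $\Phi=\arg\max_c\ell_c$, with ties going to the smallest index.

The extremes in the score rule are taken over all masks. Our upper bounds use only that $\Phi$ is a monotone function of $\phi$, so they hold for any fixed thresholds.

### 2.2 Necessary Features and Test Order

When feature $i$ is under discussion, $(b,y)$ denotes the mask with $x_i=b$ and remaining coordinates $y$. The *influence* of $i$ is the probability that $\Phi(1,y)\ne\Phi(0,y)$, and $i$ is *necessary* if its influence is positive.

A set $M$ is a *Markov blanket* if $\Phi$ is independent of the other features given $X_M$. Since $\Phi$ is deterministic and every mask has positive probability, this holds exactly when $M$ contains all necessary features.

**Definition 2.2 (Test order).** The order of feature $i$ is

$$\operatorname{ord}(i)=\min\{|S|:\ i\notin S,\ X_i\not\perp\Phi\mid X_S\}.$$

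The *order-$k$ basket* is $\mathcal K^{(k)}=\{i:\operatorname{ord}(i)\le k\}$.

The order is finite exactly for necessary features, and $\mathcal K^{(0)}$ is the basket of HENCE-X.

A perfect map is a directed acyclic graph whose separations are exactly the conditional independences. If one exists, every necessary feature has order $0$. Indeed, the features are pairwise independent and hence nonadjacent. A feature that is also independent of $\Phi$ is then isolated, so it cannot be necessary.

### 2.3 Patches and Additive Networks

**Definition 2.3 (Patches).** A family $\mathcal H$ of feature sets is a family of *patches* if $\ell(x)=\sum_{B\in\mathcal H}g_B(x_B)$ for some vector-valued functions $g_B$. A DGN is *additive* if the singletons form such a family, that is, if $\ell$ is affine.

SGC [18] is additive. In APPNP [5], each patch consists of the features of one vertex. In an $L$-layer GCN [9], the patches are the $(L-1)$-hop neighborhoods of the target and of its neighbors. With sum or mean pooling and a linear head, they are the $L$-hop neighborhoods.

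Conversely, every affine map is realized by a one-layer linear GCN with all $n$ features on the target. Such an instance also satisfies the connectivity assumption of HENCE-X.

Our problem is to determine the largest order that a necessary feature can have.

## 3 THE ORDER OF THE TESTS

We first give the upper bounds. For the lower bounds, we find cancellations in logit space and then transfer them to masks. Longer proofs are in Section 7.

### 3.1 Few Classes: Local Tests Suffice

For a feature $i$ and a set $\Omega$ of prediction values, put

$$\Delta_\Omega(y)=\mathbb 1[\Phi(1,y)\in\Omega]-\mathbb 1[\Phi(0,y)\in\Omega].$$

**Lemma 3.1.** *We have $X_i\perp\Phi\mid X_S$ if and only if $\mathbb E[\Delta_\Omega\,h(X_S)]=0$ for all $\Omega$ and all functions $h$.*

This follows because, by independence of the features,

$$\mathbb E[\Delta_\Omega\mid X_S]=\Pr(\Phi\in\Omega\mid X_i=1,X_S)-\Pr(\Phi\in\Omega\mid X_i=0,X_S).$$

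As in the proof of Chow's theorem [2], it is therefore enough to find a simple function that agrees in sign with $\Delta_\Omega$ on its support.

**Theorem 3.2.** *Let $i$ be necessary, and let $B_i^*$ be the union of the patches containing $i$.*

*(a) Under the label rule with any $C$, or under any rule with $C=2$, some patch $B\ni i$ satisfies $X_i\not\perp\Phi\mid X_{B\setminus\{i\}}$.*

*(b) Under the score rule with $C=3$, or the retention rule with $C\le4$, some patch $B$ satisfies $X_i\not\perp\Phi\mid X_{(B_i^*\cup B)\setminus\{i\}}$.*

For additive DGNs, these conditioning sets have sizes $0$ and at most $1$.

### 3.2 Balanced Pairs in Logit Space

**Definition 3.1 (Balanced pair).** Let $\mu_+,\mu_-$ be measures with disjoint, finite, nonempty supports in $\mathbb Q^r$ and positive rational weights. They are *$D$-balanced* if every polynomial of degree at most $D$ has the same integral under both. The *size* of the pair is the total bit length of its points and weights.

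For four classes, let $\theta^{(0)}=(1,1,1)/3$ and $\theta^{(1)}=(4,1,2)/7$, and define

$$\Theta_b(u)=\sum_{c=1}^3\theta^{(b)}_ce^{u_c}.$$

The score will exceed $1-\sigma$ exactly when $\Theta_b<1$, where $b$ is the value of the hidden feature. Both boundary surfaces $\Theta_b=1$ contain the curve

$$\gamma(\tau)=\big(\log(1+\tau),\ \log(1+2\tau),\ \log(1-3\tau)\big).\tag{2}$$

No nonzero polynomial vanishes on this curve. Consequently, points near it where the feature raises the prediction can be balanced against points where it lowers the prediction.

**Lemma 3.3.** *For every $D\ge2$, there is a $D$-balanced pair in $[-1,1]^3$ of size $D^{O(1)}$ such that $\Theta_1<1<\Theta_0$ on the support of $\mu_+$ and $\Theta_0<1<\Theta_1$ on the support of $\mu_-$.*

For five classes, a theorem of Sherstov [15] supplies a polyhedral counterpart. Let $\mathcal Q$ be the open negative quadrant of $\mathbb R^2$.

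**Lemma 3.4.** *For every $D\ge2$, there is a $D$-balanced pair in $\mathbb Z^4$ of size $D^{O(1)}$, with all coordinates odd, such that $\mu_+$ is supported on $\mathcal Q\times\mathcal Q^c$ and $\mu_-$ on $\mathcal Q^c\times\mathcal Q$.*

### 3.3 From Balanced Pairs to Masks

We must now replace each weight by a number of masks. This introduces many auxiliary bits, and no small set of them may reveal which measure a mask represents.

**Lemma 3.5 (Exact realization).** *Fix $r$. Let $(\mu_+,\mu_-)$ be a $2d$-balanced pair in $\mathbb Q^r$ of size $\Lambda$. There are $n\le(d\Lambda)^{O(1)}$ and affine maps $\lambda:\{0,1\}^n\to\mathbb Z$ and $\pi:\{0,1\}^n\to\mathbb Q^r$ such that $E=\{y:\lambda(y)=0\}$ has the following properties.*

1. *Every point of $E$ has $n/2$ ones, and $\lambda(\mathbf 1)<0<\lambda(\mathbf 0)$.*
2. *The sets $E_\pm=\{y\in E:\pi(y)\in\operatorname{supp}\mu_\pm\}$ are nonempty and partition $E$.*
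3. *Every polynomial $h$ of degree at most $d$ satisfies $\sum_{y\in E_+}h(y)=\sum_{y\in E_-}h(y)$.*

The proof checks membership in the support with a circuit whose wires are secret-shared, as in private circuits [6]. Linear equations can express the sharing only with the help of integer carries, and the binary digits of a carry could leak the secret. We therefore store each carry as the position of one element in a linear order.

### 3.4 Hidden Features and the Classification

**Theorem 3.6.** *Consider the score rule with $C=4$, or the retention rule with $C=5$. For every $d\ge2$, there is an additive DGN on $d^{O(1)}$ features in which feature $0$ is necessary and yet*

$$X_0\perp(\Phi,X_S)\quad\text{for all }S\not\ni0\text{ with }|S|\le d,\text{ and all }p\in(0,1).$$

*The same holds for all sufficiently close weights.*

**Theorem 3.7.** *For every $p\in(0,1)$ and all large $n$, the maximum order of a necessary feature in an additive DGN is given by Table 1. The exponent in $n^{\Omega(1)}$ is an absolute constant.*

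Chow's theorem says that a halfspace is determined by its Fourier coefficients of degree at most one. The five-class construction shows how strongly this fails for two halfspaces, even among functions of the same kind.

**Corollary 3.8.** *For all large $n$, there are two distinct subsets of $\{0,1\}^n$, each an intersection of two halfspaces, whose indicators have identical Fourier coefficients up to degree $n^{\Omega(1)}$.*

## 4 IMPLICATIONS FOR EXPLAINERS

### 4.1 Variable Screening

For an additive binary classifier, the basket is exactly the minimal Markov blanket, so growing and shrinking are unnecessary when tests are exact. With three classes, the basket must be replaced by $\mathcal K^{(1)}$. With four, no fixed order suffices, and searching over $p$ does not help. An explainer that is content to explain the label can keep marginal screening for any number of classes, provided it records *which* class wins.

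The order-one tests need only a nearly linear number of samples.

**Proposition 4.1.** *Consider an additive DGN in case (b) of Theorem 3.2, with $p=1/2$ and thresholds fixed before sampling. For $\varepsilon\le1/2$, a sample of size $(1/\varepsilon)^{O(\log^2(1/\varepsilon))}\,n\log n$ suffices to output, with probability $0.99$, a set of necessary features that includes every feature of influence at least $\varepsilon$.*

### 4.2 How Much Can Be Hidden

A hidden feature can decide the very instance being explained. At $p=1/2$, complement coordinates in Theorem 3.6 so that a point of $E_+$ becomes the unmasked input. This preserves the mask distribution, and masking feature $0$ alone now changes $\Phi$. In the five-class network, it changes the label and takes the score from nearly $1$ to nearly $0$.

Averaged over random masks, however, our hidden features have very small influence. For the retention rule, some decay is unavoidable.

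**Proposition 4.2.** *For an additive DGN under the retention rule with $p=1/2$,*

$$\mathbb E\operatorname{Var}(\Phi\mid X_{\mathcal K^{(k)}})=O\Big(\sqrt{\log C/(k+1)}\Big).$$

Our lower bounds concern exact recovery by independence tests with a common masking probability. They use large weights, and we do not claim that training produces such weights. Generic *unequal* masking probabilities restore marginal dependence, because $\mathbb E\Delta_\Omega$ is a nonzero multilinear polynomial in those probabilities whenever $\Delta_\Omega\not\equiv0$. This effect is familiar from smoothed learning [7].

## 5 RELATED WORK

**Markov-blanket explainers.** Vu and Thai [17] prove that marginal screening preserves the blanket when a perfect map exists and the target has no child. HENCE-X [11] builds its guarantee on that result. We do not contradict these theorems. Our examples show that their hypothesis fails on open sets of linear networks. This contrasts with the generic faithfulness of freely parametrized Bayesian networks [13].

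**Weaker faithfulness.** Marx et al. [12] allow dependences that appear only in triples, and Lee et al. [10] introduce $k$-order faithfulness. Both treat the order as an assumption. Theorem 3.2 proves the required dependence between a feature and the prediction from the architecture. Theorem 3.6 shows that $k$-order faithfulness fails, for every fixed $k$, on some four-class linear classifier.

**Chow parameters.** Low-degree Fourier coefficients determine halfspaces and polynomial threshold functions, and do so robustly [2, 3, 4]. Our upper bounds apply Chow's argument to the effect of one feature, which can have a simple sign even when the prediction does not.

**Exact realization vs. threshold degree.** The closest technical work concerns the threshold degree of an intersection of two halfspaces [14, 15, 16]. By duality, Sherstov's $\Omega(n)$ bound yields a different $[0,1]$-valued function with the same coefficients up to degree $\Omega(n)$. Corollary 3.8 has a smaller exponent, but its second function is Boolean and is itself an intersection of two halfspaces. This is what allows both to be restrictions of one classifier. Making low-degree expectations polynomial in a linear form is an idea of Minsky and Papert [14], extended to large weights by Sherstov [15, 16]. Bogdanov et al. [1] develop the link between such indistinguishability and secret sharing. Lemma 3.5 achieves it for the *uniform* measure on the solutions of one equation, with prescribed multiplicities.

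## 6 CONCLUSION

For additive DGNs, the number of classes and the recording rule determine whether bounded-order tests are guaranteed to recover the Markov blanket. We found the exact order in every bounded case and proved polynomial growth in all the others. We have not optimized the exponent, and whether the order can be linear in $n$ remains open.

## 7 SUPPLEMENTARY MATERIALS

### 7.1 Cited Results

Theorem numbers refer to the arXiv versions. The score and label rows of Table 1 use none of these results.

**Fact A** ([15], Theorem 1.10). A polynomial that strictly sign-represents the conjunction of two majorities, each on its own $m$ bits, has degree $\Omega(\log m)$.

**Fact B** ([3], Theorem 7). Let $f$ be a $\pm1$-valued halfspace and $g$ a $[-1,1]$-valued function on the uniform cube. If their vectors of Fourier coefficients of degree at most one are within Euclidean distance $\kappa$, then $\mathbb E|f-g|\le2^{-\Omega(\sqrt[3]{\log(1/\kappa)})}$.

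**Fact C** ([8], Corollary 4 and the proof of Corollary 5). An intersection of at most $C\ge2$ halfspaces has Fourier weight $O(\sqrt{\log C/k})$ above degree $k\ge1$.

### 7.2 Proofs

**Proof of Theorem 3.2.** Put $b_c(y)=z_c(1,y)-z_c(0,y)$, with $b_0=0$. Each $b_c$ is a sum, over patches $B\ni i$, of functions of $y_{B\setminus\{i\}}$.

*Label rule.* Suppose $\Phi(1,y)=c\ne c'=\Phi(0,y)$. Then $z_c(1,y)\ge z_{c'}(1,y)$ and $z_{c'}(0,y)\ge z_c(0,y)$. The tie-breaking rule makes one inequality strict, so $b_c(y)>b_{c'}(y)$. Thus $\sum_c\Delta_{\{c\}}b_c$ is nonnegative and somewhere positive. Expand its expectation over classes and patches. Some term is nonzero, and Lemma 3.1 applies.

Under the other rules, order the values by $\mathit{min}<\mathit{othw}<\mathit{max}$ or $0<1$. Choose an upper set $\Omega$ with $\Delta=\Delta_\Omega\not\equiv0$. We find $h$ with $\Delta h>0$ wherever $\Delta\ne0$.

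*Two classes.* The variable $\Phi$ is nonincreasing in $z_1$, so $h=-b_1$ works. Expanding $\mathbb E[\Delta h]>0$ over patches completes (a).

For (b), fix the coordinates in $B_i^*\setminus\{i\}$, so that the $b_c$ are constants. Write $z_c$ for $z_c(0,y)$.

*Score rule, $C=3$.* Where $\Delta\neq0$, it has the sign of

$$\frac1{\phi(0,y)}-\frac1{\phi(1,y)}=a_1e^{z_1}+a_2e^{z_2},\qquad a_c=1-e^{b_c}.$$

If $a_1a_2\ge0$, take $h=a_1+a_2$. Otherwise take $h=\operatorname{sgn}(a_1)\,(z_1-z_2+\log|a_1/a_2|)$.

*Retention rule, $C\le4$.* Among the at most three numbers $b_c$ with $c\ge1$, at most one is negative or at most one is positive. Exchanging the two values of $x_i$ negates both $\Delta$ and $b$. After such an exchange and a relabeling, we may assume $b_c\ge0$ for $c\ge2$.

If $\Delta=1$, then $z_c\le z_c+b_c\le0$ for $c\ge2$, which forces $z_1>0$. If $\Delta=-1$, then $z_1\le0$. Take $h=z_1-\eta$, where $\eta>0$ is smaller than every positive value of $z_1$.

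In both cases, $h$ is affine in the margins, with coefficients depending only on $y_{B_i^*\setminus\{i\}}$. Hence $h=\sum_Bh_B$, where $h_B$ depends only on $(B_i^*\cup B)\setminus\{i\}$. Some $\mathbb E[\Delta h_B]$ is nonzero, and Lemma 3.1 applies. □

**Proof of Lemma 3.3.** Let $\beta=(1,2,-3)$, $N=\binom{D+3}3$ and $R=\binom N2$. Let $\mathbf m(u)\in\mathbb R^N$ list the monomials of degree at most $D$, and put $f=\mathbf m\circ\gamma$. On the complex disc $|\tau|\le1/5$, we have $|\gamma_c|\le\log(5/2)<0.92$. The entries of $f$ are therefore bounded by $1$ there.

*Step 1. The Wronskian is nonzero.* Suppose a polynomial $P$ satisfies $P(\gamma(\tau))=0$ near $0$. Continue this identity along a loop based at $0$ with winding numbers $k\in\mathbb Z^3$ around the three distinct points $-1/\beta_c$. This gives $P(2\pi\mathrm i k)=0$ for all $k$, so $P=0$.

The entries of $f$ are thus linearly independent analytic functions. Their Wronskian $W=\det(f,f',\dots,f^{(N-1)})$ is consequently not identically zero.

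*Step 2. It is not too small.* Translation of $u$ acts on $\mathbf m(u)$ by a unitriangular matrix. We may therefore compute $W(\tau)$ from the derivatives at $\delta=0$ of $\mathbf m(\gamma(\tau+\delta)-\gamma(\tau))$. Here

$$\gamma_c(\tau+\delta)-\gamma_c(\tau)=\log(1+\xi_c\delta),\qquad \xi_c=\frac{\beta_c}{1+\beta_c\tau}.$$

By Leibniz's rule, the entries of the $k$-th derivative are integer polynomials in $\xi$, homogeneous of degree $k$. Hence $W(\tau)\prod_c(1+\beta_c\tau)^R$ is a nonzero integer polynomial in $\tau$ of degree at most $3R$.

One of the points $\tau_0=j/(30R)$, $0\le j\le3R$, is not a root. At that point, the polynomial has absolute value at least $\omega=(30R)^{-3R}$. Since $\tau_0\in[0,1/10]$, the AM–GM inequality gives $0<\prod_c(1+\beta_c\tau_0)\le1$. Thus $|W(\tau_0)|\ge\omega$.

*Step 3. Interpolation points.* Define

$$G(\delta)=\det\big(f(\tau_0),f(\tau_0+\delta),\dots,f(\tau_0+(N-1)\delta)\big).$$

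This function is analytic and bounded by $N!$ for $|\delta|\le\rho=1/(10N)$. Replacing the columns by successive forward differences shows that $G(\delta)=W(\tau_0)\delta^R+O(\delta^{R+1})$. For $0<\delta\le\rho/2$, Cauchy's estimates bound the error by $2N!(\delta/\rho)^{R+1}$.

Take $\delta=\omega\rho^{R+1}/(4N!)$, so that $|G(\delta)|\ge\omega\delta^R/2$. Put $\tau_j=\tau_0+j\delta$ for $0\le j<N$, and let $V$ have columns $f(\tau_j)$. The cofactor formula gives

$$\|V^{-1}\|_\infty\le H:=\frac{2N!}{\omega\delta^R},\qquad \log H=D^{O(1)}.$$

*Step 4. Moving off the curve.* Put $\eta=1/(100DNH)$. With coordinatewise logarithm and exponential, consider the points

$$\log\big(e^{\gamma(\tau_j)}\pm\eta(-1,2,0)\big).$$

At these points, $\Theta_0=1\pm\eta/3$ and $\Theta_1=1\mp2\eta/7$. Round each coordinate to within $\eta/100$, obtaining dyadic points $u_j^\pm$ with $O(\log(1/\eta))$ bits. Rounding multiplies each $\Theta_b$ by a factor between $e^{-\eta/100}$ and $e^{\eta/100}$, so the required strict inequalities hold.

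Each $u_j^\pm$ is within $5\eta$ of $\gamma(\tau_j)$ in every coordinate, and so lies in $[-1,1]^3$. Let $V_\pm$ have columns $\mathbf m(u_j^\pm)$. Then

$$\|V_\pm-V\|_\infty\le5DN\eta=\frac1{20H},\qquad\text{so}\qquad\|V_-^{-1}\|_\infty\le2H.$$

The vector

$$w=V_-^{-1}V_+\mathbf 1=\mathbf 1+V_-^{-1}(V_+-V_-)\mathbf 1$$

has entries in $[4/5,6/5]$. By Cramer's rule, they are rationals of bit length $D^{O(1)}$. Give each $u_j^+$ weight $1$ and each $u_j^-$ weight $w_j$. The identity $V_+\mathbf 1=V_-w$ says that the pair is $D$-balanced. □

**Proof of Lemma 3.4.** By Fact A, there is an odd $m=2^{O(D)}$ for which no polynomial of degree at most $D$ strictly separates $\mathcal Q$ from its complement on the grid $\{-m,-m+2,\dots,m\}^2$. The convex hulls of the two sets of monomial vectors therefore intersect. This gives probability measures $\alpha$ and $\alpha'$ on the grid, inside and outside $\mathcal Q$ respectively, with equal moments up to degree $D$.

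These conditions are $O(D^2)$ linear equations in nonnegative unknowns, with integer coefficients bounded by $m^D$. A basic feasible solution has $O(D^2)$ nonzero entries, each of bit length $D^{O(1)}$. Take $\mu_+=\alpha\otimes\alpha'$ and $\mu_-=\alpha'\otimes\alpha$. The integral of each monomial factors, so the pair is $D$-balanced. □

The proof of Lemma 3.5 uses the following device.

**Lemma 7.1 (Counter).** *For $m\ge1$, there is a system of $O(m^3)$ integer linear equations in $O(m^3)$ bits, together with an integer linear form $k$, with two properties.*

1. *On the solutions, $k$ takes exactly the values $0,\dots,m$, each $m!$ times.*
2. *The average of a polynomial of degree $e$ over the solutions with a given $k$ is a polynomial in $k$ of degree at most $2e$.*

**Proof.** For $0\le i<j\le m$, let the bit $o_{ij}$ mean that $i$ precedes $j$. For $i<j<l$, introduce a bit $o_{ijl}$ and require $o_{ijl}=o_{ij}+o_{jl}-o_{il}$. This excludes exactly the cyclic triples, so the solutions correspond to the linear orders of $\{0,\dots,m\}$. Let $k=\sum_jo_{0j}$, the number of elements after $0$. The first property follows.

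After substituting for the $o_{ijl}$, it suffices to treat a monomial of degree at most $e$ in the $o_{ij}$. It depends only on the relative order of $0$ and at most $2e$ other elements. Given $k$, a relative order with $a$ of these after $0$ and $a'$ before it has probability

$$\frac{(k)_a\,(m-k)_{a'}}{(m)_{a+a'}\,a!\,a'!},$$

where $(\cdot)_a$ is the falling factorial. This is a polynomial in $k$ of degree $a+a'\le2e$. □

**Proof of Lemma 3.5.** Scale the weights by a common factor, and scale and translate the points. We may then assume that $w=\mu_++\mu_-$ has support $U\subseteq\{0,\dots,M-1\}^r$ and values in $\{1,\dots,M\}$ there, where $M$ is a power of two and $\log M=O(\Lambda)$. These changes preserve balance, and the change of coordinates can be undone in $\pi$.

Put $K=4d+1$, and let $Q$ be the power of two with $K\le Q<2K$.

*Step 1. A circuit.* For $c\le r$ and $j\le K$, take integers $s_{cj}\in[0,M)$ and $s'_{cj}\in[0,Q)$. Define $u_c\in[0,M)$ and the carry $q_c\in[0,K)$ by

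$$\sum_js_{cj}=u_c+Mq_c.$$

Take one further integer $v\in[0,M)$. There is a NAND circuit of size $(d\Lambda)^{O(1)}$ that reads the binary digits of $s,s',v$ and accepts exactly when

$$u\in U,\qquad v<w(u),\qquad \sum_js'_{cj}\equiv q_c\pmod Q\ \text{ for all }c.$$

Represent each digit of $s$ and $s'$ by one bit. Represent each digit of $v$ and each gate output by $K$ bits whose parity is its value. Call all these bits *base bits*. For a wire $a$, let $\Sigma_a$ be the integer sum of its bits.

*Step 2. Linear equations.* For each pair of base bits $\alpha,\alpha'$, introduce bits $\nu,\nu'$ with $\alpha+\alpha'=2\nu+\nu'$. This forces $\nu=\alpha\alpha'$ and $\nu'=\alpha+\alpha'-2\alpha\alpha'$. Quadratic expressions in the base bits can now be written linearly.

For each gate $g=\operatorname{NAND}(a,b)$, for the output gate $o$, and for each $c$, impose

$$\Sigma_g+\Sigma_a\Sigma_b+1=2k_g,\qquad \Sigma_o+1=2k_*,\qquad \sum_js'_{cj}=k_c+Qk'_c.\tag{3}$$

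Each $k$ here is a separate counter from Lemma 7.1. The counters $k_c$ have range $\{0,\dots,Q-1\}$, and all others have range $\{0,\dots,K^2\}$.

The first two equations are solvable exactly when the parities describe an accepting computation. In that case, the base bits determine all counter values, and these lie within their ranges. The third equation and acceptance give $k_c=q_c$. Hence the linear form

$$\pi_c=\sum_js_{cj}-Mk_c$$

equals $u_c$ on every solution.

Finally, give every bit $y_j$ a partner $\bar y_j$ with $y_j+\bar y_j=1$. Let $n=(d\Lambda)^{O(1)}$ be the total number of bits. List all equations as $\lambda_1=\dots=\lambda_J=0$, ending with the redundant form $\lambda_J=n/2-(\text{sum of all bits})$.

Choose an integer $A$ bounding all $|\lambda_j|$ on the cube, and put $\lambda=\sum_j(A+1)^j\lambda_j$. This form vanishes exactly on the solutions. Elsewhere it has the sign of the last nonzero $\lambda_j$. This proves property 1.

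*Step 3. Counting.* Fix $u\in U$. A solution with $\pi=u$ is obtained by choosing, in order:

- $s$, in $M^{r(K-1)}$ ways;
- $s'$, in $Q^{r(K-1)}$ ways;
- $v$, in $w(u)$ ways;
- the $K$ bits of each shared wire, in $2^{K-1}$ ways per wire;
- the linear order of each counter, in $m!$ ways for range $\{0,\dots,m\}$.

None of these numbers depends on earlier choices. The fiber therefore has $\kappa\,w(u)$ elements, with $\kappa>0$ independent of $u$. This proves property 2. It also shows that making each choice uniformly samples the fiber uniformly.

The tuples $(s_{cj})_j$, the tuples $(s'_{cj})_j$, and the bits of each shared wire form groups of $K$ shares. Given all earlier choices, each group is uniform subject to one prescribed modular sum. Any $K-1$ of its shares are thus uniform and independent of everything drawn earlier.

A set of at most $4d=K-1$ base bits touches at most $K-1$ shares in each group. Since $M$ and $Q$ are powers of two, **any $4d$ base bits are independent fair bits on every fiber**.

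*Step 4. Moments.* Let $h$ have degree at most $d$. Eliminating the partner bits and using linearity, we may assume that $h$ is a monomial in the other bits. Given the base bits, the counters are independent. By Lemma 7.1, the conditional mean of $h$ is a polynomial of total degree at most $2d$ in the base bits and the counter values.

By (3), $k_g$ and $k_*$ have degree at most two in the base bits. The remaining counters satisfy

$$k_c=\frac1M\Big(\sum_js_{cj}-u_c\Big),\qquad k'_c=\frac1Q\Big(\sum_js'_{cj}-k_c\Big).$$

Substitution gives a single polynomial in $u$ and the base bits, valid on all fibers. It has degree at most $2d$ in $u$ and at most $4d$ in the base bits.

By Step 3, the mean of each base-bit monomial that occurs does not depend on $u$. The mean of $h$ on the fiber over $u$ is therefore $P(u)$, for one polynomial $P$ of degree at most $2d$. Consequently,

$$\sum_{y\in E_+}h(y)=\kappa\sum_u\mu_+(u)P(u)=\kappa\sum_u\mu_-(u)P(u)=\sum_{y\in E_-}h(y).\qquad\square$$

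**Proof of Theorem 3.6.** The features are $x_0$ and the bits $y$ of Lemma 3.5.

*Four classes.* Realize the pair of Lemma 3.3 with $D=2d$, and set

$$z_c=\log\frac\sigma{1-\sigma}+\log\theta_c^{(x_0)}+\pi_c(y)+T\lambda(y),\qquad c=1,2,3.$$

These margins are affine in $(x_0,y)$, and

$$\frac1\phi=1+\frac\sigma{1-\sigma}\,e^{T\lambda(y)}\,\Theta_{x_0}(\pi(y)).$$

As $T\to\infty$, the score tends to $1$ where $\lambda<0$ and to $0$ where $\lambda>0$. Both cases occur, so the two thresholds tend to $1-\sigma$ and $\sigma$.

On $E$, the score does not depend on $T$. It exceeds $\sigma$, because $\Theta_b\le e<4\le((1-\sigma)/\sigma)^2$. It is strictly above $1-\sigma$ when $\Theta_{x_0}<1$ and strictly below it when $\Theta_{x_0}>1$. For large $T$, we obtain:

| | $\lambda<0$ | $E_+$ | $E_-$ | $\lambda>0$ |
|---|---|---|---|---|
| $x_0=1$ | *max* | *max* | *othw* | *min* |
| $x_0=0$ | *max* | *othw* | *max* | *min* |

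*Five classes.* Realize the pair of Lemma 3.4 with $D=2d$. Let $J=1+\max_{c,y}|\pi_c(y)|$, and for $T>0$ set

$$z_c=\begin{cases}T\big(\pi_c+2J\lambda-J(1-x_0)\big),&c=1,2,\\ T\big(\pi_c+2J\lambda-Jx_0\big),&c=3,4.\end{cases}$$

Off $E$, every margin has the sign of $\lambda$. On $E$ with $x_0=1$, the label is retained exactly when $\pi_1,\pi_2<0$, that is, on $E_+$. With $x_0=0$, it is retained exactly on $E_-$. All margins have absolute value at least $T$.

*Independence.* In both networks, class $0$ is predicted on the unmasked input because $\lambda(\mathbf 1)<0$. Feature $0$ is necessary because $E_+\neq\varnothing$. Each $\Delta_\Omega$ is either zero or $\pm(\mathbb 1_{E_+}-\mathbb 1_{E_-})$.

Every point of $E$ has the same probability $(p(1-p))^{n/2}$, and any function $h$ of at most $d$ bits is a polynomial of degree at most $d$. Lemma 3.5 therefore gives $\mathbb E[\Delta_\Omega h]=0$. By Lemma 3.1, $X_0\perp\Phi\mid X_S$. Together with $X_0\perp X_S$, this proves the claim.

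The function $\Phi$ is determined by finitely many strict inequalities that vary continuously with the weights. It is thus unchanged for nearby weights. □

**Proof of Theorem 3.7.** Theorem 3.2 gives the upper bounds.

For large $T$, network (1) has $\Phi=\mathit{max}$, or $\Phi=1$ under the retention rule, exactly when $x_0x_1+(1-x_0)x_2=1$. Otherwise it has $\Phi=\mathit{min}$, or $\Phi=0$. Feature $0$ is necessary and marginally independent of $\Phi$, so the entries equal to $1$ are attained.

Theorem 3.6 gives the remaining lower bounds. To reach exactly $n$ features, add features with zero weights. To add classes, give them sufficiently negative constant margins. Neither operation changes $\Phi$. □

**Proof of Corollary 3.8.** In the five-class construction, take

$$\{y:\pi_c+2J\lambda<0\text{ for }c=1,2\}\quad\text{and}\quad\{y:\pi_c+2J\lambda<0\text{ for }c=3,4\}.$$

Their indicators differ by $\mathbb 1_{E_+}-\mathbb 1_{E_-}$, which is nonzero and orthogonal to every polynomial of degree at most $d$. Pad with unused coordinates. □

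**Proof of Proposition 4.1.** Write $\chi_j=2X_j-1$. For a feature $i$ and an upper set $\Omega$, the $n$ Fourier coefficients of $\Delta_\Omega$ of degree at most one are

$$2\,\mathbb E\big[\mathbb 1[\Phi\in\Omega]\chi_i\big],\qquad 2\,\mathbb E\big[\mathbb 1[\Phi\in\Omega]\chi_i\chi_j\big]\quad(j\ne i).\tag{4}$$

They all vanish if $i$ is not necessary.

Suppose $i$ has influence at least $\varepsilon$. One of the at most two nontrivial upper sets satisfies $\Pr(\Delta_\Omega\ne0)\ge\varepsilon/2$. The function $h$ from the proof of Theorem 3.2 is affine here. Let $f=\operatorname{sgn}h$, with $\operatorname{sgn}0=1$, and let $g=f-\Delta_\Omega$.

Then $g$ takes values in $\{0,\pm1\}$ and $\mathbb E|f-g|\ge\varepsilon/2$. By Fact B, the vector (4) has norm at least $\kappa=\varepsilon^{O(\log^2(1/\varepsilon))}$. One of its entries has magnitude at least $\kappa/\sqrt n$.

By Hoeffding's inequality, $O(\kappa^{-2}n\log n)$ samples estimate all $O(n^2)$ quantities (4) to within $\kappa/(3\sqrt n)$ with probability $0.99$. Output $i$ if one of its estimates has magnitude above $\kappa/(2\sqrt n)$. □

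**Proof of Proposition 4.2.** If $i\notin\mathcal K^{(k)}$, Lemma 3.1 gives $\widehat\Phi(S)=0$ for every $S\ni i$ with $|S|\le k+1$. Hence

$$\mathbb E\operatorname{Var}(\Phi\mid X_{\mathcal K^{(k)}})=\sum_{S\not\subseteq\mathcal K^{(k)}}\widehat\Phi(S)^2\le\sum_{|S|>k+1}\widehat\Phi(S)^2.$$

Since $\Phi$ is the indicator of an intersection of $C-1$ halfspaces, Fact C completes the proof. □
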